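# One Extra Feature Suffices for Nonlinear Sparse AUC Maximization with Conditionally Independent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear sparse AUC maximization aims to rank as well as any scorer that reads only $k$ of $d$ features. We study this problem for the true AUC, when the features are discrete, independent given the label, and specified by frequency tables. The best previous guarantee in this model is a $(1-1/e)$-approximation. We prove that one extra feature suffices. A randomized algorithm selects $k+1$ features whose ranking error $1-\mathrm{AUC}$ is at most $1+\varepsilon$ times that of the best $k$ features, in time polynomial in the table size, the sample size and $1/\varepsilon$. The extra feature is necessary. With exactly $k$ features and any fixed $\delta>0$, additive error $\delta/k$ is achievable in polynomial time, while additive error $k^{-1-\delta}$ is NP-hard. Classification accuracy behaves differently: in the same model, with positive rate $1/4$, coming within $k^{-4}$ of the best $k$-feature accuracy is NP-hard even with $k+k^{1-\delta}$ features. The algorithm's running time has large degree, so our contribution concerns computational complexity.

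## 1 Introduction

When one class is rare, scorers are commonly compared by the Area Under the ROC Curve (AUC), the probability that a positive instance outranks a negative one (Hanley and McNeil 1982). Measurements are also costly. A screening program may have thousands of candidate tests and a budget for $k$. Its designer needs the panel of $k$ tests that, combined in the best nonlinear way, has the largest AUC.

Hard thresholding approaches this goal through a surrogate loss. Yang et al. (2020) treated linear scorers, and Wang, Liu, and Gu extended the method to nonlinear scorers by writing the pairwise square loss as a composition of pointwise averages. Their guarantee assumes restricted strong convexity, uses order $\kappa^4k$ nonzero parameters for condition number $\kappa$, and retains a tolerance term. It leaves open how much additional sparsity an efficient algorithm needs in order to match the best true AUC.

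Some assumption is needed. For arbitrary joint distributions, the optimal value of $2\,\mathrm{AUC}-1$ has no constant-factor approximation under the exponential time hypothesis (Chen et al. 2021). The classical assumption is that features are independent given the label. Even then, the two best features need not form the best pair (Cover 1974), and the best known guarantee is the factor $1-1/e$ of Chen et al. (2021).

We determine the number of extra features needed in this model. All results assume discrete, conditionally independent features, and the algorithms are randomized. Our contributions are as follows:

- We give a fully polynomial algorithm that uses $k+1$ features and attains at most $1+\varepsilon$ times the ranking error of the best $k$ (Theorem 1). It requires no condition number, signal-strength condition or parametric form. A learning guarantee from samples follows (Corollary 1).
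- For exactly $k$ features, we identify the exponent of the best efficiently attainable error. For each fixed $\delta>0$, error $\delta/k$ takes polynomial time (Theorem 2), and error $k^{-1-\delta}$ is NP-hard (Theorem 3).
- We separate ranking from classification. For accuracy at positive rate $1/4$, even $k^{1-\delta}$ extra features do not permit a fully polynomial algorithm unless NP = RP (Theorem 4).

## 2 Related Work

**Sparse AUC Maximization.** The guarantees of Yang et al. (2020) and Wang, Liu, and Gu concern the square surrogate. For general convex losses, Axiotis and Sviridenko (2021) obtain sparsity $O(\kappa k)$, and Lin, Mirrokni, and Woodruff (2026) study the barrier to improving it. These works allow dependent features and count nonzero parameters, so their assumptions are incomparable with ours. We follow Wang, Liu, and Gu in starting from a compositional form of a pairwise objective.

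**Selecting Independent Features.** Chen et al. (2021) proved that the optimal AUC is submodular under conditional independence, which gives the greedy guarantee. Barrett, Abbey, and Clarkson (1998) expressed the AUC of the ideal observer as a Fourier integral. Proposition 1 is their formula for product distributions, and we claim no novelty for it. Askari, d'Aspremont, and El Ghaoui (2020) analyze sparse naive Bayes with the training likelihood as the objective.

**Additive Guarantees by Rounding.** Our guarantee resembles the "within one of optimal" theorem for bounded-degree spanning trees (Singh and Lau 2015). Discrepancy theory has given additive guarantees for bin packing (Hoberg and Rothvoss 2017). We use the Gram–Schmidt walk (Bansal et al. 2019), bit-by-bit rounding (Lovász, Spencer, and Vesztergombi 1986), and pairing to preserve cardinality (Doerr 2006). The new ingredient is a family of convex relaxations whose total loss is an arbitrarily small constant fraction of the value of one feature.

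## 3 Method

### 3.1 Preliminaries and Notations

Write $[d]=\{1,\dots,d\}$, $S+j=S\cup\{j\}$ and $S-i=S\setminus\{i\}$. The letter $C$ denotes absolute constants that may change between occurrences.

Feature $i$ takes values in $[q]$, with law $P_i$ in the positive class and $Q_i$ in the negative class. The joint laws on $S\subseteq[d]$ are the products $P_S$ and $Q_S$, and all entries of $P_i,Q_i$ are multiples of $1/n$ (Section 4.1). For independent positive and negative instances $\boldsymbol x,\boldsymbol x'$, let

$$\mathrm{AUC}(h)=\Pr(h(\boldsymbol x)>h(\boldsymbol x'))+\tfrac12\Pr(h(\boldsymbol x)=h(\boldsymbol x')).$$

Let $\mathrm{AUC}(S)$ be its maximum over all functions $h$ of the features in $S$. Define

$$R(S)=2(1-\mathrm{AUC}(S)),\qquad R_k=\min_{|S|\le k}R(S),\qquad \mathrm{AUC}_k=1-R_k/2.$$

If some $P_i,Q_i$ have disjoint supports, feature $i$ alone has AUC one. We exclude this trivial case.

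### 3.2 Equivalent Reformulation

Put $\beta_i=\sum_v\sqrt{P_i(v)Q_i(v)}$ and $\ell_i=\frac12\log(P_i/Q_i)$. Draw $V,V'$ independently from the law $\sqrt{P_iQ_i}/\beta_i$, and set

$$c_i=-2\log\beta_i,\qquad Z_i=\ell_i(V)-\ell_i(V'),\qquad \varphi_i(t)=\mathbb E\cos(tZ_i).$$

Since $Z_i$ is a difference of i.i.d. variables, $0\le\varphi_i\le1$. Take the $Z_i$ independent, and write $c_S=\sum_{i\in S}c_i$, $Z_S=\sum_{i\in S}Z_i$ and $\varphi_S=\prod_{i\in S}\varphi_i$. Let $\omega(t)=1/(\pi(1+t^2))$.

**Proposition 1.** *(Proof in Appendix A) We have $\mathbb E\cosh Z_i\le e^{c_i}$ and*

$$R(S)=e^{-c_S}W(S),\qquad W(S):=\mathbb Ee^{-|Z_S|}=\int\varphi_S(t)\,\omega(t)\,dt. \tag{1}$$

### 3.3 Algorithm

Replacing $\varphi_S$ by $\prod_i\varphi_i^{w_i}$ and $c_S$ by $\sum_iw_ic_i$ makes $\log R$ convex in $\boldsymbol w$. To make rounding nearly lossless, we modify this relaxation in three ways.

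**Fixing strong features.** The *profile* of feature $i$ is

$$\alpha_i(T)=\mathbb E\min\{T|Z_i|,\,T^2Z_i^2\},\qquad T\ge0.$$

Let $K=\lceil\log_2(2n^2)\rceil$. An *envelope* is a sequence $(g_l)_{l=-K}^K$ with $g_{-K}\in\{\alpha_i(2^{-K}):i\in[d]\}$ and $g_{l+1}\in\{2g_l,4g_l\}$. There are $O(dn^4)$ envelopes. Each defines

$$F=\{i:\alpha_i(2^l)\le g_l\text{ for all }|l|\le K\},\qquad \rho(T)=\max_{i\in F}\alpha_i(T).$$

We always select the features outside $F$, along with a guessed set $H\subseteq F$ of constant size. Thus $B=([d]\setminus F)\cup H$ is fixed and $A=F\setminus H$ is undecided.

**Truncating and capping.** Unless $\rho\equiv0$, it is an increasing bijection of $[0,\infty)$. For constants $L\ge1$ and $\eta\in(0,1/2]$, define

$$T_0=\rho^{-1}(L),\qquad \bar\omega(t)=\omega(t)+3/T_0^2,\qquad f_i(t)=-\log\max\{\varphi_i(t),1-\eta\}.$$

**Penalizing the rounding error.** Let $p(t)=C_0\sqrt\eta\,\rho(|t|)^{3/2}$, with the absolute constant $C_0$ from Lemma 5. The convex objective is

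$$\mathcal L(\boldsymbol w)=-c_B-\sum_{i\in A}w_ic_i+\log G(\boldsymbol w),\qquad G(\boldsymbol w)=\int_{-T_0}^{T_0}\varphi_B\,e^{\,p-\sum_{i\in A}w_if_i}\,\bar\omega\,dt. \tag{2}$$

**Algorithm 1: Compositional Relaxation and Rounding**

**Input:** tables $(P_i,Q_i)$, size $s<d$, accuracy $\varepsilon$, constants $L,\eta,M$

1. For every envelope with $d-|F|\le s$:
   - If $\rho\equiv0$, complete $[d]\setminus F$ to size $s$ using the largest $c_i$ in $F$, and record the set.
   - Otherwise, for every $H\subseteq F$ with $|H|\le M$ and $|B|\le s$:
     - Approximately minimize (2) over $\boldsymbol w\in[0,1]^A$ with $\sum_iw_i=s-|B|$.
     - Round $\boldsymbol w$ to $\hat{\boldsymbol w}\in\{0,1\}^A$ by Lemma 5 and record $B\cup\{i:\hat w_i=1\}$. Repeat this rounding $\lceil Cd\log(n)/\varepsilon\rceil$ times.
2. Evaluate (1) numerically on the recorded sets.

**Output:** the recorded set with the smallest computed value

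## 4 Approximation Analysis

### 4.1 Basic Assumptions

**Assumption 1. (Conditional Independence)** *Given the label, the features are independent.*

**Assumption 2. (Frequency Tables)** *The laws $P_i,Q_i$ on $[q]$ are given, with entries that are multiples of $1/n$, where $n\ge3$. Running time is measured in terms of $d$, $q$ and $n$.*

**Remark 1.** Empirical frequencies satisfy Assumption 2 with $n=n_+n_-$, where $n_\pm$ are the class sizes. Zero entries are allowed.

### 4.2 Main Theorem

Let $1\le k<d$, and let $O$ be an optimal set of size $k$. Define the value of one more feature by

$$\lambda=\max_{j\notin O}\log\frac{R(O)}{R(O+j)}\ge0.$$

**Theorem 1.** *(Proof in Appendices B and C) Under Assumptions 1 and 2, a randomized algorithm, given $k$ and $\varepsilon\in(0,1]$, runs in time $\mathrm{poly}(d,q,n,1/\varepsilon)$ and returns a set $S$ of size $k+1$. With probability at least $0.99$,*

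$$1-\mathrm{AUC}(S)\le(1+\varepsilon)e^{-\lambda/2}(1-\mathrm{AUC}_k)\le(1+\varepsilon)(1-\mathrm{AUC}_k).$$

**Remark 2.** If $\lambda\ge2\varepsilon$, the output is at least as good as every scorer on $k$ features, with no error term. The degree of the polynomial is a large absolute constant.

**Theorem 2.** *(Proof in Appendices B and C) Fix $\delta\in(0,1]$. Under Assumptions 1 and 2, a randomized algorithm runs in time $\mathrm{poly}(d,q,n)$, with degree depending on $\delta$, and returns a set $S$ of size $k$. With probability at least $0.99$, $\mathrm{AUC}(S)\ge\mathrm{AUC}_k-\delta/k$.*

**Corollary 1.** *(Proof in Appendix C) Suppose Assumption 1 holds with arbitrary unknown laws on $[q]$. From $n\ge3$ i.i.d. examples of each class, one can compute in time $\mathrm{poly}(d,q,n)$ a scorer $h$ on $k+1$ features such that, with probability at least $0.98$,*

$$\mathrm{AUC}(h)\ge\mathrm{AUC}_k-C\sqrt{k(q\log n+\log d)/n}.$$

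## 5 Hardness Results

The first result shows that, unless NP = RP, the extra feature in Theorem 1 cannot be removed and the exponent of $k$ in Theorem 2 cannot be improved.

**Theorem 3.** *(Proof in Appendix D) Fix $\delta>0$. Under Assumptions 1 and 2, it is NP-hard to find $S$ with $|S|\le k$ and $\mathrm{AUC}(S)\ge\mathrm{AUC}_k-k^{-1-\delta}$.*

Now let the positive class have probability $1/4$. Let $\mathrm{ACC}(S)$ be the Bayes accuracy using $S$, and let $\mathrm{ACC}_k=\max_{|S|\le k}\mathrm{ACC}(S)$.

**Theorem 4.** *(Proof in Appendix E) Fix $\delta\in(0,1)$. Under Assumptions 1 and 2, it is NP-hard to find $S$ with $|S|\le k+k^{1-\delta}$ and $\mathrm{ACC}(S)\ge\mathrm{ACC}_k-k^{-4}$.*

The reason for the difference is that two tests can overturn a decision that neither affects alone. Such interactions encode a nonconvex quadratic program. For AUC, the nonnegative factors in (1) exclude them.

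## 6 Conclusion

For discrete, conditionally independent features, a fully polynomial algorithm needs exactly one extra feature to approach the best $k$-feature AUC, unless NP = RP. For accuracy, polynomially many extra features can be insufficient. It remains open whether the $k+1$ guarantee can be obtained in a practical running time, and which forms of dependence between features preserve it.

## References

Askari, A.; d'Aspremont, A.; and El Ghaoui, L. 2020. Naive feature selection: Sparsity in naive Bayes. In *AISTATS*.

Axiotis, K.; and Sviridenko, M. 2021. Sparse convex optimization via adaptively regularized hard thresholding. *Journal of Machine Learning Research*, 22.

Bansal, N.; Dadush, D.; Garg, S.; and Lovett, S. 2019. The Gram–Schmidt walk: A cure for the Banaszczyk blues. *Theory of Computing*, 15.

Barrett, H. H.; Abbey, C. K.; and Clarkson, E. 1998. Objective assessment of image quality. III. ROC metrics, ideal observers, and likelihood-generating functions. *Journal of the Optical Society of America A*, 15(6).

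Chen, L.; Esfandiari, H.; Fu, G.; Mirrokni, V. S.; and Yu, Q. 2021. Feature cross search via submodular optimization. arXiv:2107.02139.

Cover, T. M. 1974. The best two independent measurements are not the two best. *IEEE Transactions on Systems, Man, and Cybernetics*, 4(1).

Cover, T. M.; and Thomas, J. A. 2006. *Elements of Information Theory*, 2nd edition. Wiley.

Doerr, B. 2006. Generating randomized roundings with cardinality constraints and derandomizations. In *STACS*.

Garey, M. R.; and Johnson, D. S. 1979. *Computers and Intractability*. Freeman.

Hanley, J. A.; and McNeil, B. J. 1982. The meaning and use of the area under a receiver operating characteristic (ROC) curve. *Radiology*, 143(1).

Hoberg, R.; and Rothvoss, T. 2017. A logarithmic additive integrality gap for bin packing. In *SODA*.

Lin, H.; Mirrokni, V.; and Woodruff, D. P. 2026. The condition-number barrier in sparse least squares. arXiv:2608.02588.

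Lovász, L.; Spencer, J.; and Vesztergombi, K. 1986. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7(2).

Motzkin, T. S.; and Straus, E. G. 1965. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17.

Singh, M.; and Lau, L. C. 2015. Approximating minimum bounded degree spanning trees to within one of optimal. *Journal of the ACM*, 62(1).

Wang, W.; Liu, D.; and Gu, B. Towards nonlinear sparse AUC maximization via compositional stochastic hard thresholding.

Yang, Z.; Zhou, B.; Lei, Y.; and Ying, Y. 2020. Stochastic hard thresholding algorithms for AUC maximization. In *ICDM*.

## Appendix A: Proof of Proposition 1

The scorer $P_S/(P_S+Q_S)$ orders every pair of points optimally. Hence

$$R(S)=\sum_{x,x'}\min\{P_S(x)Q_S(x'),\,Q_S(x)P_S(x')\}.$$

Applying $\min\{a,b\}=\sqrt{ab}\,e^{-|\log(a/b)|/2}$ to the nonzero terms gives $R(S)=e^{-c_S}\mathbb Ee^{-|Z_S|}$. The identity $e^{-|z|}=\int\cos(tz)\omega(t)\,dt$ completes (1). Finally, $\mathbb Ee^{\pm\ell_i(V)}\le1/\beta_i$, so $\mathbb E\cosh Z_i=\mathbb Ee^{Z_i}\le e^{c_i}$. ∎

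We also record some consequences of Assumption 2. Each value of $e^{2Z_i}$ is a ratio of integers in $[1,n^2]$, and each atom of $V$ has mass at least $1/n$. Thus

$$Z_i\ne0\ \Rightarrow\ \frac1{2n^2}\le|Z_i|\le\log n,\qquad 0\le c_i\le2\log n,\qquad n^{-2d}\le R(S)\le1. \tag{3}$$

## Appendix B: Analysis of Algorithm 1

For a function $\chi$, let $I_\chi(T)=\int_{-T}^T\chi$. Write $I_S=I_{\varphi_S}$ and

$$m_S(T)=\frac{I_S(T)}{T^2W(S)}.$$

Call $U\subsetneq[d]$ *$\Lambda$-regular* if $\alpha_j(T)m_U(T)\le\Lambda$ for all $j\notin U$ and $T>0$.

**Proposition 2.** *For each $\gamma\in(0,1)$ there are constants $L,\eta,M$ for which Algorithm 1 runs in time $\mathrm{poly}(d,q,n,1/\varepsilon)$ and has the following property. If $U$ is $\Lambda$-regular and $|U|=s$, then with probability at least $0.99$ the output satisfies*

$$R(S)\le(1+\varepsilon)(1+\gamma\Lambda)R(U).$$

### B.1 Small Gains Imply Regularity

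The first lemma is a standard inequality for positive-definite functions, going back to Wiener.

**Lemma 1.** *Let $\chi\ge0$ be a characteristic function. Its integral over any interval of length $T$ is at most $2I_\chi(T)$. Consequently, for nonincreasing $a\ge0$,*

$$\int_{|t|>T}a(|t|)\chi\,dt\le4I_\chi(T)\sum_{j\ge1}a(jT),\qquad \int_{|t|>T}\frac{\chi}{t^2}\,dt\le\frac{7I_\chi(T)}{T^2}.$$

*Proof.* Write $\chi(t)=\mathbb E\cos(tZ)$. The triangle $\Delta(t)=(1-|t|/T)_+$ has Fourier transform $\hat\Delta\ge0$. Therefore

$$\int\Delta(t-t_0)\chi(t)\,dt=\mathbb E[\cos(t_0Z)\hat\Delta(Z)]\le\mathbb E\hat\Delta(Z)=\int\Delta\chi\le I_\chi(T).$$

Now use $\Delta(t-t_0)\ge1/2$ for $|t-t_0|\le T/2$. The consequences follow by summing over the intervals $\pm[jT,(j+1)T]$. ∎

**Lemma 2.** *Let $j\notin S$ and $\lambda_j=\log(R(S)/R(S+j))$. For all $T>0$,*

$$\alpha_j(T)m_S(T)\le C\lambda_j(1+\lambda_j),\qquad W(S)\le C(1+\lambda_j)^2\,W(S+j).$$

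*Proof.* By (1), $W(S+j)=e^{c_j-\lambda_j}W(S)$. Since $\varphi_j\le1$, this gives $c_j\le\lambda_j$. Also $\mathbb Ee^{|Z_j|}\le2e^{c_j}$, so $\Pr(|Z_j|>c_j+u)\le2e^{-u}$ and

$$\mathbb EZ_j^2\le C(1+\lambda_j)^2. \tag{4}$$

Suppose first that $\lambda_j\le1$. Checking the cases $|z|\ge|u|$ and $|z|<|u|$ gives

$$\cosh(u)e^{-|z|}-\tfrac12\big(e^{-|z+u|}+e^{-|z-u|}\big)=\sinh\big((|u|-|z|)_+\big).$$

Put $D(u)=\mathbb E(u-|Z_S|)_+$ for $u\ge0$. Substitute $u=Z_j$ and $z=Z_S$ above, take expectations, and use $\sinh y\ge y$ for $y\ge0$:

$$\mathbb ED(|Z_j|)\le e^{c_j}W(S)-W(S+j)=e^{c_j}(1-e^{-\lambda_j})W(S)\le e\lambda_jW(S).$$

By Fourier inversion,

$$D(u)=\int\frac{1-\cos tu}{\pi t^2}\,\varphi_S(t)\,dt.$$

Since $1-\cos y\ge y^2/3$ for $|y|\le1$, we have $D(u)\ge u^2I_S(T)/(3\pi)$ for $u\le1/T$. For $u\ge1/T$, convexity and $D(0)=0$ give $D(u)\ge uT\,D(1/T)$. Together,

$$D(u)\ge\min\{Tu,T^2u^2\}\,m_S(T)W(S)/(3\pi).$$

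Hence $\alpha_j(T)m_S(T)\le3\pi e\lambda_j$.

Suppose next that $\lambda_j>1$, and note that $I_S(1)\le2\pi W(S)$. For $T\le1$, we have $m_S(T)\le2\pi/T^2$ and $\alpha_j(T)\le T^2\mathbb EZ_j^2$. For $T>1$, Lemma 1 gives $I_S(T)\le6TI_S(1)$, so $m_S(T)\le12\pi/T$, while $\alpha_j(T)\le T\mathbb E|Z_j|$. In both cases (4) proves the first claim.

For the second claim, (4) gives $\varphi_j\ge1/2$ on $[-\tau,\tau]$, where $\tau=1/(C(1+\lambda_j))\le1$. Thus $W(S+j)\ge I_S(\tau)/(4\pi)$, while Lemma 1 gives $W(S)\le8I_S(\tau)/\tau^2$. ∎

### B.2 A Good Envelope and a Good Set $H$

Fix a $\Lambda$-regular set $U$ of size $s$.

**Lemma 3.** *Some envelope satisfies $[d]\setminus F\subseteq U$ and*

$$\rho(T)\,m_U(T)\le8\Lambda\qquad\text{for all }T>0. \tag{5}$$

*Proof.* For every profile, $\alpha_i(T)/T$ is nondecreasing and $\alpha_i(T)/T^2$ is nonincreasing. Maxima of profiles inherit these properties. So $\alpha^*=\max_{j\notin U}\alpha_j$ satisfies $2\alpha^*(T)\le\alpha^*(2T)\le4\alpha^*(T)$.

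Start with $g_{-K}=\alpha^*(2^{-K})$. Set $g_{l+1}=2g_l$ if this is at least $\alpha^*(2^{l+1})$, and $g_{l+1}=4g_l$ otherwise. By induction, $\alpha^*(2^l)\le g_l\le2\alpha^*(2^l)$. Thus $F\supseteq[d]\setminus U$, and $\rho\le8\alpha^*$ on $[2^{-K},2^K]$. By (3), all profiles are exactly quadratic below this range and exactly linear above it. Hence $\rho\le8\alpha^*$ everywhere. ∎

Fix this envelope. If $\rho\equiv0$, then $\varphi_i\equiv1$ for all $i\in F$, and the set recorded by Algorithm 1 has $R\le R(U)$. Assume from now on that $\rho\not\equiv0$.

Put $b_i=1-\varphi_i$. For $i\in F$ and $t>0$, we have $|b_i'(t)|\le\mathbb E|Z_i\sin(tZ_i)|\le\rho(t)/t$. Since $\rho(t)/t$ is nondecreasing,

$$|b_i(t')-b_i(t)|\le(t'-t)\frac{\rho(t')}{t'}\le\rho(t')-\rho(t)\qquad(0\le t<t'). \tag{6}$$

For $H\subseteq U\cap F$, define the capped product $\bar\varphi=\varphi_B\prod_{i\in U\cap A}e^{-f_i}$. It satisfies $\bar\varphi\ge\varphi_U$.

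**Lemma 4.** *For each integer $J\ge1$, there is $H\subseteq U\cap F$ with $|H|\le J\lceil2L/\eta\rceil$ and*

$$\int_{-T_0}^{T_0}\frac{\bar\varphi-\varphi_U}{t^2}\,dt\le C\eta^{-3/2}e^{-J\eta^2/16}\Lambda W(U).$$

*Proof.* Let $T_1=\rho^{-1}(\eta/8)$. For $i\in U\cap F$, split $b_i=u_i+v_i$, where

$$u_i(t)=\mathbb E\big[(1-\cos tZ_i)\,\mathbb I_{[|Z_i|\le1/T_1]}\big].$$

Then $0\le u_i\le1$ and $0\le v_i\le2\Pr(|Z_i|>1/T_1)\le2\rho(T_1)=\eta/4$. Define

$$\Psi=\sum_{i\in U\cap F}u_i,\qquad \chi=\varphi_{U\setminus F}\prod_{i\in U\cap F}(1-v_i).$$

Each $1-v_i$ is the characteristic function of $Z_i\mathbb I_{[|Z_i|>1/T_1]}$, so $\chi$ is a nonnegative characteristic function. We have $\varphi_i\le(1-v_i)(1-u_i)$ and $1-\eta\le(1-\eta/4)(1-\eta/2)$. Both right-hand sides are at most $(1-v_i)e^{-\eta u_i/2}$. Thus, for any choice of $H$,

$$\bar\varphi\le\chi\,e^{-\eta\Psi/2}. \tag{7}$$

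*Choice of $H$.* Divide $[0,T_0]$ into $\lceil2L/\eta\rceil$ intervals, on each of which $\rho$ increases by at most $\eta/2$. Call $i\in U\cap F$ *active* on an interval if $b_i>\eta$ somewhere in it. Whenever an interval has at most $J$ active features, put them all in $H$. On such an interval $\bar\varphi=\varphi_U$.

On any other interval, (6) shows that each active feature has $b_i>\eta/2$ throughout, and hence $u_i>\eta/4$. So $\Psi\ge J\eta/4$ there. Also $t>T_1$ there, because $\rho(t)\ge b_i(t)$.

The function $e^{-\eta\Psi/4}$ is the characteristic function of a compound Poisson law. By (7) and Lemma 1, the integral in the statement is at most

$$e^{-J\eta^2/16}\int_{|t|>T_1}\frac{\chi e^{-\eta\Psi/4}}{t^2}\,dt\le\frac{7e^{-J\eta^2/16}}{T_1^2}\int_{-T_1}^{T_1}\chi e^{-\eta\Psi/4}\,dt. \tag{8}$$

*Comparison with $\varphi_U$.* Let $\sigma^2=\sum_{i\in U\cap F}\mathbb E[Z_i^2\mathbb I_{[|Z_i|\le1/T_1]}]$. For $|t|\le T_1$, we have $\sigma^2t^2/3\le\Psi(t)\le\sigma^2t^2/2$. Put $\tau=\min\{T_1,1/(2\sigma)\}$. The last integral in (8) is at most

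$$I_\chi(\tau)\Big(1+4\sum_{j\ge1}e^{-\eta j^2/48}\Big)\le C\eta^{-1/2}I_\chi(\tau).$$

This is immediate if $\tau=T_1$, and otherwise follows from Lemma 1 with $a(t)=e^{-\eta\sigma^2t^2/12}$.

For $|t|\le\tau$, we have $\Psi\le1/8$ and $\varphi_i\ge(1-v_i)(1-2u_i)$, so $\varphi_U\ge(1-2\Psi)\chi\ge\chi/2$. Therefore $I_\chi(\tau)\le2I_U(T_1)$. Finally, (5) gives $I_U(T_1)/T_1^2\le64\Lambda W(U)/\eta$. Substituting into (8) finishes the proof. ∎

### B.3 Rounding

We use the following theorem of Bansal et al. (2019). Given vectors $\boldsymbol a_j$ of Euclidean norm at most one, a randomized polynomial-time algorithm produces signs $\sigma_j\in\{\pm1\}$ such that

$$\mathbb E\exp\Big\langle\boldsymbol\xi,\sum_j\sigma_j\boldsymbol a_j\Big\rangle\le\exp(20\|\boldsymbol\xi\|^2)\quad\text{for all }\boldsymbol\xi. \tag{9}$$

Multiplying all signs by one independent uniform sign preserves (9) and gives $\mathbb E\sigma_j=0$.

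**Lemma 5.** *There is an absolute constant $C_0$ with the following property. Let $\boldsymbol w\in[0,1]^A$ have integer sum and entries in $2^{-r}\mathbb Z$. In time $\mathrm{poly}(d,q,n,L,2^r)$ one can sample $\hat{\boldsymbol w}\in\{0,1\}^A$ with the same sum, with $\mathbb E\hat{\boldsymbol w}=\boldsymbol w$, and with*

$$\mathbb E\exp\Big(-\sum_{i\in A}(\hat w_i-w_i)f_i(t)\Big)\le\exp\big(p(t)+2d\,2^{-r}\big)\qquad(|t|\le T_0).$$

*Proof.* Let $\tilde f_i=f_i\circ\rho^{-1}$. It vanishes at zero, takes values in $[0,2\eta]$, and is 2-Lipschitz by (6).

Index coordinates by the dyadic intervals $D=[(a-1)2^{-j},a2^{-j}]\subseteq[0,L]$, with integers $a\ge1$ and $j\le r$. Give $D$ the weight $\kappa_D>0$ defined by $\kappa_D^2=\sqrt\eta\,|D|^{3/2}a^{5/4}$. Let $\boldsymbol v_i$ have as its $D$-coordinate the increment of $\tilde f_i$ across $D$, divided by $\kappa_D$. Then

$$\|\boldsymbol v_i\|^2\le\frac4{\sqrt\eta}\sum_{j\in\mathbb Z}\min\{\eta,2^{-j}\}^2\,2^{3j/2}\sum_{a\ge1}a^{-5/4}\le C.$$

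For $y\in[0,L]$, let $y'$ be $y$ rounded down to a multiple of $2^{-r}$. Its binary expansion partitions $[0,y']$ into dyadic intervals of distinct lengths. Let $\boldsymbol\xi(y)$ equal $\kappa_D$ on these intervals and zero elsewhere. Each has $a|D|\le y$, so

$$\langle\boldsymbol v_i,\boldsymbol\xi(y)\rangle=\tilde f_i(y'),\qquad \|\boldsymbol\xi(y)\|^2\le\sqrt\eta\,y^{5/4}\sum_{2^{-j}\le y}2^{-j/4}\le C\sqrt\eta\,y^{3/2}. \tag{10}$$

Now round in stages $b=r,\dots,1$. At stage $b$ all entries are multiples of $2^{-b}$. An even number of them are odd multiples, because the sum is an integer. Pair these entries, and apply (9) to the differences $\boldsymbol v_i-\boldsymbol v_{i'}$, scaled by an absolute constant. For a pair $(i,i')$ with sign $\sigma$, add $\sigma2^{-b}$ to $w_i$ and subtract it from $w_{i'}$.

Each stage preserves the sum, the mean and membership in $[0,1]^A$, and leaves multiples of $2^{1-b}$. Applying (9) conditionally at each stage gives

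$$\mathbb E\exp\Big\langle\boldsymbol\xi,\sum_i(\hat w_i-w_i)\boldsymbol v_i\Big\rangle\le\exp\Big(C\|\boldsymbol\xi\|^2\sum_{b\ge1}4^{-b}\Big).$$

Take $\boldsymbol\xi=-\boldsymbol\xi(y)$ with $y=\rho(|t|)$. The claim follows from (10) and $|\tilde f_i(y)-\tilde f_i(y')|\le2\cdot2^{-r}$. ∎

### B.4 Proof of Proposition 2

**The relaxation is nearly tight at $U$.** Take the envelope from Lemma 3 and $H$ from Lemma 4. The indicator $\boldsymbol w^U$ of $U\cap A$ is feasible. Suppose $C_0\sqrt\eta L^{3/2}\le1$, so that $p\le1$ on $[-T_0,T_0]$. On that interval $\bar\omega\le4/t^2$. With all integrals taken over it,

$$G(\boldsymbol w^U)=\int\varphi_U\bar\omega+\int\varphi_U(e^p-1)\bar\omega+\int(\bar\varphi-\varphi_U)e^p\bar\omega.$$

By (5), the first term is at most $(1+3m_U(T_0))W(U)\le(1+24\Lambda/L)W(U)$.

For the second term, Lemma 1 and (5) give, for $0<y\le L$,

$$\int_{\rho(|t|)>y}\varphi_U\bar\omega\le28\,m_U(\rho^{-1}(y))\,W(U)\le224\Lambda W(U)/y.$$

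Integrating against $\frac32\sqrt y\,dy$ gives $\int\rho^{3/2}\varphi_U\bar\omega\le C\sqrt L\,\Lambda W(U)$. Since $e^p-1\le2p$, the second term is at most $C\sqrt{\eta L}\,\Lambda W(U)$.

By Lemma 4, the third term is at most $C\eta^{-3/2}e^{-J\eta^2/16}\Lambda W(U)$.

Choose $L=72/\gamma$, then $\eta$ small enough, then $J$ large enough, and set $M=J\lceil2L/\eta\rceil$. These choices depend only on $\gamma$, and they yield

$$\min\mathcal L\le\mathcal L(\boldsymbol w^U)\le\log R(U)+\log(1+\gamma\Lambda). \tag{11}$$

**Rounding preserves the relaxed value.** For every $S$, Lemma 1 bounds the part of (1) with $|t|>T_0$ by $3I_S(T_0)/T_0^2$. Thus $W(S)\le\int_{-T_0}^{T_0}\varphi_S\bar\omega$. For the rounded set, $\varphi_S\le\varphi_Be^{-\sum_i\hat w_if_i}$. Lemma 5 therefore gives

$$\mathbb EW(S)\le e^{2d2^{-r}}G(\boldsymbol w),\qquad \mathbb Ec_S=c_B+\sum_iw_ic_i.$$

By Jensen's inequality,

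$$\mathbb E\log R(S)\le\mathcal L(\boldsymbol w)+2d\,2^{-r}. \tag{12}$$

**Running time and success probability.** By (3) and the atom bound preceding it, $L/\log n\le T_0\le2Ln^4$. The integrands in (1) and (2) have polynomially bounded values and Lipschitz constants. A neighborhood of $t=0$ shows that both integrals are at least inverse polynomial, and the tail of (1) beyond $T$ is at most $1/T$. Riemann sums thus compute $\log R$, $\mathcal L$ and $\nabla\mathcal L$ to any inverse-polynomial accuracy. Such accuracy also suffices for the vectors in Lemma 5.

The entries of $\nabla\mathcal L$ have absolute value at most $2\log n+1$. Take $2^r$ to be a sufficiently large polynomial in $d,n,1/\varepsilon$. Projected gradient descent, followed by sum-preserving rounding to the grid $2^{-r}\mathbb Z$, then finds a feasible $\boldsymbol w$ for which the right side of (12) is at most $\min\mathcal L+\varepsilon/4$.

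Since $-2d\log n\le\log R\le0$, Markov's inequality shows that one rounding has $\log R(S)\le\mathbb E\log R(S)+\varepsilon/8$ with probability at least $\varepsilon/(Cd\log n)$. Some repetition succeeds with probability at least $0.99$. Evaluating each candidate's $\log R$ to within $\varepsilon/16$ costs a further $\varepsilon/8$. Combining these bounds with (11) and $e^{\varepsilon/2}\le1+\varepsilon$ proves the guarantee. There are $O(d^{M+1}n^4)$ guesses, so the total time is polynomial. ∎

## Appendix C: Proofs of Theorems 1 and 2 and Corollary 1

Let $j$ attain the maximum defining $\lambda$, and put $O^+=O+j$. By Lemma 2, $O$ is $C\lambda(1+\lambda)$-regular. Since $I_{O^+}\le I_O$, the second part of that lemma gives $m_{O^+}\le C(1+\lambda)^2m_O$. Hence $O$, and also $O^+$ when $k+1<d$, are $\Lambda$-regular with

$$\Lambda=C_1\lambda(1+\lambda)^3$$

for an absolute constant $C_1$.

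**Proof of Theorem 1.** If $k+1=d$, return $[d]=O^+$. Otherwise choose an absolute constant $\gamma>0$ such that $1+\gamma C_1y(1+y)^3\le e^{y/2}$ for all $y\ge0$. Apply Proposition 2 with $s=k+1$ and $U=O^+$. Since $R(O^+)=e^{-\lambda}R_k$, we obtain $R(S)\le(1+\varepsilon)e^{-\lambda/2}R_k$. ∎

**Proof of Theorem 2.** We first show that $\Lambda R_k\le C/k$. Write $a_i=e^{-c_i}\varphi_i\in[0,1]$. For any $S$,

$$\sum_{i\in S}\big(R(S-i)-R(S)\big)=\int\sum_{i\in S}(1-a_i)\prod_{l\in S-i}a_l\;\omega\,dt\le1, \tag{13}$$

because the inner sum is the probability that exactly one of a family of independent events occurs.

Apply (13) to $O^+$. Every $O^+-i$ has size $k$, so $(1-e^{-\lambda})R_k\le1/k$. This proves the claim when $\lambda\le1$.

When $\lambda>1$, it gives $R_k\le2/k$. Applying (13) to $O$ yields some $i$ with $R(O-i)\le3/k$. Lemma 2 gives $e^{-c_j}=e^{-\lambda}W(O)/W(O^+)\le C(1+\lambda)^2e^{-\lambda}$. Therefore

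$$R_k\le R(O-i+j)\le e^{-c_j}R(O-i)\le C(1+\lambda)^2e^{-\lambda}/k,$$

and the claim follows again.

Proposition 2 with $U=O$ now gives $R(S)\le(1+\varepsilon)(R_k+C\gamma/k)$. Taking $\varepsilon=\delta/k$ and $\gamma=\delta/(2C)$ gives $R(S)\le R_k+2\delta/k$. ∎

**Proof of Corollary 1.** An empirical law on $[q]$ satisfies $\Pr(\mathrm{KL}(\hat P\|P)>y)\le(n+1)^qe^{-ny}$ (Cover and Thomas 2006, Chapter 11). With probability at least $0.99$, all $2d$ empirical marginals thus have divergence at most $y=(q\log(n+1)+\log(200d))/n$.

By additivity and Pinsker's inequality, their products on any $k+1$ features are within total variation $\sqrt{(k+1)y/2}$ of the true laws. So the AUC of any scorer on at most $k+1$ features differs between the two models by at most $\sqrt{2(k+1)y}$.

Apply Theorem 1 to the empirical marginals with $\varepsilon=1/n$. Output $h=\hat P_S/(\hat P_S+\hat Q_S)$, with $0/0=0$. Its AUC is at least $\mathrm{AUC}_k-2\sqrt{2(k+1)y}-1/n$. ∎

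## Appendix D: Proof of Theorem 3

We reduce from deciding whether a cubic graph with $m$ edges has an independent set of size $k_0$ (Garey and Johnson 1979).

**Symmetric features.** Consider a feature that reveals a random reliability $\Theta\in[0,1]$, independent of the label, together with a bit that equals the label with probability $(1+\Theta)/2$. Its factor $e^{-c}\varphi$ in (1) is $(1-\mathbb E\psi_\Theta)^2$, where $\psi_1=1$ and

$$\psi_\theta(t)=1-\frac{\cos(tu)}{\cosh u}\in[0,2]\qquad\text{for }\theta=\tanh u<1.$$

The identity $\int\cos(tz)\omega\,dt=e^{-|z|}$ gives

$$\int\psi_\theta\,\omega=\theta,\qquad\int\psi_\theta\psi_{\theta'}\,\omega=\min\{\theta,\theta'\}. \tag{14}$$

**Vertex features.** Let $N=3m$, $\zeta=1/(3(N+1))$ and $\theta_0=1/(16k)$, with $k\ge k_0$ chosen below. Define $\boldsymbol y_0\in\mathbb R^N$ by $y_0(a)=1-a/(N+1)$. For edge $e\in[m]$, let $\boldsymbol z_e$ equal $(1,-2,1)$ on coordinates $3e-2,3e-1,3e$, and zero elsewhere. These vectors are orthogonal to each other, to $\boldsymbol y_0$, and to the constant vector.

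For a vertex $v$, put $\boldsymbol y_v=\boldsymbol y_0+\zeta\sum_{e\ni v}\boldsymbol z_e$. Its entries are nonincreasing and lie in $[0,1]$. We can therefore define $\Theta_v\in\{0,\theta_0/N,\dots,\theta_0\}$ by $\Pr(\Theta_v\ge a\theta_0/N)=y_v(a)$. Write $\bar\psi_v=\mathbb E\psi_{\Theta_v}$. By (14), $\int\bar\psi_v\omega\le\theta_0$ is the same for all $v$, and

$$\int\bar\psi_v\bar\psi_{v'}\,\omega=\frac{\theta_0}N\Big(\|\boldsymbol y_0\|^2+6\zeta^2\,\#\{e:v\in e,\ v'\in e\}\Big).$$

Feature $v$ uses reliability $\Theta_v$ with probability $\nu\le1/2$, and zero otherwise. For a set $S$ of $k_0$ vertices spanning $e(S)$ edges, expanding to second order gives

$$R(S)=\int\prod_{v\in S}(1-\nu\bar\psi_v)^2\,\omega=R_0+\Gamma e(S)+O(k_0^3\nu^3\theta_0),\qquad\Gamma=\frac{24\nu^2\zeta^2\theta_0}N.$$

Here $R_0$ does not depend on $S$, because the graph is regular. The remainder bound follows from the Bonferroni inequalities, $\bar\psi_v\le2$, and $\int\bar\psi_v\omega\le\theta_0$.

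Choose an integer $1/\nu=\mathrm{poly}(m)$, independent of $k$, so that the remainder is at most $\Gamma/4$. Then every non-independent $k_0$-set has $R$ at least $\Gamma/2$ larger than every independent one.

**Padding.** Add $k-k_0$ features whose reliability is one with probability $1/(4k)$, and zero otherwise. Each multiplies $R$ by $(1-1/(4k))^2$. All of them together multiply it by at least $1/2$.

Adding a vertex feature decreases $R$ by at most $2\theta_0$. So any set of at most $k$ vertex features has $R\ge1/2$, and removing one increases $R$ by a factor of at most $1+4\theta_0=1+1/(4k)$. Exchanging a vertex feature for an unused padding feature therefore never increases $R$.

Any set of size at most $k$ can thus be converted, without loss, into all the padding features and exactly $k_0$ vertices. If an independent $k_0$-set exists and the AUC error is below $\Gamma/8=1/(k\,\mathrm{poly}(m))$, those vertices must be independent. Take $k=m^{O(1+1/\delta)}$ large enough that $k^{-1-\delta}<\Gamma/8$. All probabilities have a common denominator of polynomial size, so the reduction is polynomial. ∎

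## Appendix E: Proof of Theorem 4

We reduce from deciding whether a graph has a clique of size $a\ge2$, by encoding the quadratic program of Motzkin and Straus (1965).

Any finitely supported law $Q_i$ on $[0,\infty)$ with mean one defines a feature through $P_i(v)=vQ_i(v)$. With independent $V_i\sim Q_i$,

$$\mathrm{ACC}(S)=\frac34+\frac14\,\mathbb E\Big(\prod_{i\in S}V_i-3\Big)_+.$$

For signed measures, write $\mathcal B(\mu,\mu')=\iint(vv'-3)_+\,d\mu(v)\,d\mu'(v')$.

**Encoding adjacency.** Replace each edge by two opposite arcs, and number the arcs $e=1,\dots,m$. We may assume $a\le m$ and that there are no isolated vertices. Put $x_e=1.1+0.3e/m$ and $\theta=1/(100m)$. Let $D_e$ have masses $1,-2,1$ at $x_e(1-\theta),x_e,x_e(1+\theta)$. Define $D'_e$ in the same way with $3/x_e$ in place of $x_e$. These measures annihilate affine functions, and their $6m$ support points are distinct and lie in $(1,3)$.

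Let $\mu_0$ give each of these points mass $1/(18m)$. They contribute some $\bar v\in(1/3,1)$ to the mean. Add mass $1-\bar v$ at one and mass $\bar v-1/3$ at zero, so that $\mu_0$ is a probability law with mean one. With $\zeta=1/(36m)$, the same is true for each vertex $v$ of

$$\mu_v=\mu_0+\zeta\Big(\sum_{e\text{ leaving }v}D_e-\sum_{e\text{ entering }v}D'_e\Big).$$

Let $y$ be a support point of $\mu_0$. The function $x\mapsto(xy-3)_+$ is affine on the support of $D_e$ unless $y$ belongs to the support of $D'_e$. The same holds with $D_e$ and $D'_e$ exchanged. So the only nonzero pairings among these signed measures are

$$\mathcal B(D_e,D'_e)=3(\theta^2-2\theta).$$

Moreover, $\mathcal B(\mu_0,D_e)=\mathcal B(\mu_0,D'_e)$, and this value does not depend on $e$. Each vertex has equal in-degree and out-degree, so the terms linear in $\zeta$ cancel:

$$\mathcal B(\mu_v,\mu_{v'})=B_0+\Gamma\,\mathbb I_{[v\text{ adjacent to }v']},\qquad\Gamma=6\zeta^2(2\theta-\theta^2),$$

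where $B_0=\mathcal B(\mu_0,\mu_0)\in[0,1]$.

**The reduction.** Let $k$ be a multiple of $a$. For each vertex $v$, create $k$ independent features. For each of them, $V_i$ is drawn from $\mu_v$ with probability $k^{-2}$, in which case we call it active, and equals one otherwise.

Let $|S|\le2k$, and let $e(S)$ count the pairs in $S$ whose vertices are adjacent. Outcomes with at most one active feature contribute nothing to $\mathbb E(\prod V_i-3)_+$. Outcomes with at least three contribute $O(k^{-3})$, because the product has conditional mean one. Hence

$$4k^4\big(\mathrm{ACC}(S)-\tfrac34\big)=\binom{|S|}2B_0+\Gamma e(S)+O(k). \tag{15}$$

Round all laws to multiples of $1/n$, with $n=qk^5$. This changes each $\mathrm{ACC}(S)$ by $O(k^{-4})$, so (15) remains valid and Assumption 2 holds.

If the graph has an $a$-clique, taking $k/a$ copies of each of its vertices gives $\frac{k^2}2(1-\frac1a)$ adjacent pairs. By (15), any $S$ meeting the requirements of the theorem then has

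$$e(S)\ge\frac{k^2}2\Big(1-\frac1a\Big)-O\big(k^{2-\delta}/\Gamma\big).$$

For a sufficiently large $k=m^{O(1/\delta)}$, this implies

$$e(S)>\frac{|S|^2}2\Big(1-\frac1{a-1}\Big).$$

If the graph has no $a$-clique, Turán's theorem rules out this inequality for every $S$. Checking it on the returned set therefore decides the clique problem. ∎
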